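\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{\textbf{The Price of the Filter Threshold: Optimal Global Approximation Factors for Direct Multisearch under Constraints with Diminishing Returns}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Filter methods for derivative-free optimization retain infeasible points whose constraint violation is below a threshold. We determine exactly what this threshold is worth for a class of nonconvex, nonsmooth multiobjective problems on a box. The objectives are nondecreasing linear or smooth norm-like costs, and the constraints are Lipschitz continuous, nonincreasing, and have diminishing returns with a parameter $\theta\in(0,1]$. Let $H$ be the threshold and $\delta$ the violation tolerated in the output, both as fractions of the largest violation in the box, with $0<\delta\le H\le1$. We prove that the inexact restoration Direct Multisearch filter method, run with coordinate directions until all step sizes are small, covers the entire global Pareto front within the factor
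\[
\frac{1-H}{\theta^2H}+\frac1\theta\ln\frac H\delta,
\]
up to additive errors that vanish with the step size tolerance. With sufficient decrease and a fixed number of objectives, polynomially many evaluations suffice. Conversely, any algorithm that discards the points above the threshold needs exponentially many queries to guarantee a smaller factor, even with randomization, derivatives, and exact projections. For $\theta=1$, the best factor is thus $1/\delta-1$ for an extreme barrier with tolerance $\delta$, and $\ln(1/\delta)$ for an unrestricted filter.
\end{abstract}

\section{Introduction}\label{sec:int}

In multiobjective derivative-free optimization, one wishes to approximate the Pareto front of a problem whose functions are only known through their values. Direct Multisearch (DMS)~\cite{dms} does so by keeping a list of nondominated points and polling around them. When the problem has general constraints, the algorithm must also decide what to do with the infeasible points that it meets.

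Three answers are common in direct search. The extreme barrier, used in~\cite{dms}, discards those points. A filter~\cite{fl,ad04} regards an aggregated violation $h$ as one more objective and only discards points with $h>h_{\tt max}$. The progressive barrier~\cite{ad09,bigeon} lowers this threshold during the run. Silva and Cust\'odio~\cite{sc} combined DMS with a filter, whose threshold stays fixed, and with an inexact restoration step. Their algorithm, DMS-FILTER-IR, compares well in numerical experiments with the other approaches, particularly when it polls along the coordinate directions.

The available theory does not explain such differences. It establishes the stationarity of limit points, assuming dense sets of directions~\cite{dms,bigeon,sc,cps}, or bounds the effort needed to make a stationarity measure small~\cite{cdgr,ll}. These results do not say how far the computed front is from the global one, nor how that distance depends on $h_{\tt max}$. The main premise of the filter approach therefore remains to be justified. Does a method that keeps infeasible points compute better fronts, and if so, by how much?

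The question requires a suitable class of problems. For convex problems with a known interior ball, a yes or no feasibility test already allows optimization in polynomial time~\cite{gls}. For arbitrary Lipschitz problems, global optimization is intractable however the constraints are treated~\cite{ny}. We consider an intermediate class, typical of design problems, in which the variables are amounts of resources. More resources raise the costs and help to meet the requirements, with diminishing returns. A parameter $\theta\in(0,1]$ allows the returns to grow by a factor of at most $1/\theta$. Every continuously differentiable constraint with negative partial derivatives is covered for some $\theta$, but neither convexity nor differentiability of the constraints is required.

We answer the question for this class, in the worst-case sense. Measure violations as fractions of the largest violation in the box, let $H$ be the threshold, and let $\delta\le H$ be the violation tolerated in the output. Define
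\begin{equation}\label{eq:R}
R_\theta(H,\delta)=\frac{1-H}{\theta^2H}+\frac1\theta\ln\frac H\delta,\qquad 0<\delta\le H\le1 .
\end{equation}
Under Assumption~\ref{ass}, which specifies the class, we prove the following.
\begin{enumerate}
\item Run DMS-FILTER-IR with coordinate directions until all step sizes are below a tolerance. Then, for \emph{every} feasible point, the list contains a point with relative violation at most $\delta$ whose costs are all at most $R_\theta(H,\delta)$ times as large, up to additive errors that vanish with the tolerance. The initialization and the order of selection are arbitrary. With sufficient decrease, the number of evaluations is polynomial for a fixed number of objectives (Theorem~\ref{thm:main} and Corollary~\ref{cor:poly}).
\item No algorithm that discards the points above the threshold can guarantee a smaller factor with subexponentially many queries, even if it is randomized, receives derivatives, and has its restoration problems solved exactly (Theorem~\ref{thm:lower}).
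\end{enumerate}
An existing general purpose method thus attains the best possible factor for every $\theta$, $H$, and $\delta\le H$, although its iterations use neither $\theta$ nor $\delta$. An extreme barrier that counts relative violations up to $\delta$ as feasible corresponds to $H=\delta$. Table~\ref{tab} shows the size of the effect. Under an error bound, we also show that the restoration step carries the guarantee over to points whose violation vanishes with the step size tolerance (Theorem~\ref{thm:rest}).

\begin{table}[ht]
\centering
\begin{tabular}{lccccc}
\toprule
$H$ & $0.001$ (extreme barrier) & $0.01$ & $0.1$ & $0.5$ & $1$\\
\midrule
$R_1(H,0.001)$ & $999$ & $101.3$ & $13.6$ & $7.2$ & $6.9$\\
\bottomrule
\end{tabular}
\caption{The optimal factor for $\theta=1$ and $\delta=0.001$.}\label{tab}
\end{table}

The closest earlier work is in submodular optimization, where each term of~(\ref{eq:R}) has a counterpart. The logarithm comes from the analysis of the greedy algorithm for submodular cover~\cite{wolsey,goyal}; see~\cite{bian} for greedy methods in continuous variables. The first term corresponds to the guarantee $\theta^2/(1+\theta^2)$ of Hassani, Soltanolkotabi, and Karbasi~\cite{hsk} for stationary points. Our Proposition~\ref{prop:poll} adapts the inequalities behind these results. It is also known that evolutionary algorithms which treat a constraint as an objective can imitate the greedy algorithm, for binary variables and a single cost~\cite{fhhnw,qyz}, and Crawford~\cite{crawford} obtains the factor $1+\ln(1/\delta)$ with a specialized population. Approximate Pareto sets for submodular objectives are computed by dedicated algorithms in~\cite{cvz,vt}. None of these guarantees quantifies the effect of a threshold on the violation.

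The loss caused by querying only feasible points was raised by Pedramfar, Quinn, and Aggarwal~\cite{pqa}, and optimal coefficients for their setting are the subject of the recent preprint~\cite{origin}. There, a single function is maximized over a given convex set. Here, the region that may be explored is a nonconvex sublevel set of the unknown constraints, and the answer is obtained for every level. Our lower bound uses the idea of hiding a set of coordinates in a nearly symmetric function~\cite{msv,vondrak}. Our upper bound follows the squared distance from the list to a moving orthant, a device in the spirit of Blackwell~\cite{blackwell}. To the best of our knowledge, the formula~(\ref{eq:R}), its attainment by a direct search method along the whole front, and its optimality for $H<1$ are new.

Section~\ref{sec:alg} presents the problem class and the algorithm. The approximation guarantees are derived in Section~\ref{sec:conv} and the lower bound in Section~\ref{sec:lower}. Section~\ref{sec:concl} discusses consequences and limitations.

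\section{A DMS filter algorithm for constraints with diminishing returns}\label{sec:alg}

We study the problem
\begin{equation}\label{MOO}
\min_{x\in X}\ F(x)=(f_1(x),\ldots,f_m(x))^\top\quad\text{s.t.}\quad C(x)=(c_1(x),\ldots,c_p(x))^\top\le0,
\end{equation}
where $m\ge1$, the bounds $X=[0,1]^n$ are unrelaxable, and the constraints $C(x)\le0$ are relaxable. The feasible region is denoted by $\Upsilon$. Vector inequalities and the positive part $(\cdot)_+$ are understood componentwise. We write $\|\cdot\|$ for the Euclidean norm, $e_j$ for the coordinate vectors, and $\one$ for a vector of ones.

\begin{definition}\label{def:dr}
Let $\theta\in(0,1]$. A function $g:X\to\R$ has $\theta$-diminishing returns if it is nonincreasing and
\[
g(x)-g(x+te_j)\ \ge\ \theta\,\bigl(g(z)-g(z+te_j)\bigr)
\]
for all $j$, all $x\le z$ in $X$, and all $t>0$ with $z+te_j\in X$.
\end{definition}

For differentiable $g$, this says that $-g$ is monotone and weakly DR-submodular in the sense of~\cite{hsk}. The property is preserved by nonnegative linear combinations and by adding constants. It holds with $\theta=1$ for $\prod_j(1-q_jx_j)$, with $q\in[0,1]^n$, and hence for nonconvex requirements on the failure probability of a redundant system or on the expected number of targets missed by a set of sensors. If $g$ is continuously differentiable with negative partial derivatives on $X$, it holds with $\theta=\min_j(\min_X|\partial_jg|/\max_X|\partial_jg|)$.

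\begin{definition}\label{def:cost}
A function $f:\R^n_+\to\R_+$ is a cost if it is nondecreasing, convex, and positively homogeneous of degree one, and $f^2$ is the restriction of a function with Lipschitz continuous gradient on $\R^n$.
\end{definition}

Examples are $q^\top x$ and $\|Ax\|$, where $q$ and $A$ have nonnegative entries. We also allow objectives of the same type as the constraints.

\begin{assumption}\label{ass}
The set $\Upsilon$ is nonempty and $\{1,\ldots,m\}$ is partitioned into sets $I$ and $J$, one of which may be empty. The functions $f_i$, $i\in I$, are costs. The functions $f_i$, $i\in J$, and $c_1,\ldots,c_p$ have $\theta$-diminishing returns. There is $G\ge1$ such that
\[
|f_i(x)-f_i(z)|\le G\|x-z\|_1,\qquad \|C(x)-C(z)\|\le G\|x-z\|_1
\]
for all $i$ and all $x,z\in X$, and $\nabla(f_i^2)$ has Euclidean Lipschitz constant at most $2G^2$ for $i\in I$.
\end{assumption}

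As in~\cite{sc}, the violation is appended to the objectives. We set
\[
h(x)=\|C(x)_+\|,\qquad f_{m+1}=h,\qquad \bar F=(f_1,\ldots,f_{m+1})^\top,\qquad \bar J=J\cup\{m+1\},
\]
and, for a threshold $h_{\tt max}>0$, we let $\bar X=\{x\in X\mid h(x)\le h_{\tt max}\}$. The function $h$ is nonincreasing and $G$-Lipschitz for $\|\cdot\|_1$. Its largest value is $h(0)$, so the relative threshold is
\[
H=\min\{1,h_{\tt max}/h(0)\},
\]
with $H=1$ if $h(0)=0$.

Algorithm~\ref{alg} is the method of~\cite{sc} with coordinate directions, no search step, and the step size rules and step size stopping test of its implementation. No budget of evaluations is imposed. It may use simple decrease, $\bar\rho(\alpha)=0$, or sufficient decrease, $\bar\rho(\alpha)=\alpha^2$. We identify a list of pairs with the set of its points when convenient.

\begin{algorithm}[ht]
\caption{DMS-FILTER-IR with coordinate directions}\label{alg}
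\small
\begin{description}
\item[Initialization] Choose $h_{\tt max}>0$, a tolerance $\tau\in(0,1/2]$, and a function $\xi:(0,1]\to(0,1)$. Let $L=L_0$ be a finite nonempty list of pairs $(x;1)$, whose points lie in $\bar X$ and are mutually nondominated for $\bar F$.
\item[Acceptance rule] A trial point $u\in\bar X$, generated with step size $\alpha$, is rejected if $\bar F(z)-\bar\rho(\alpha)\one\le\bar F(u)$ for some $z\in L$. Otherwise it is accepted: all $z\in L$ with $\bar F(u)\le\bar F(z)$ are removed and $(u;\alpha)$ is added.
\item[While] some pair in $L$ has step size at least $\tau$:
\begin{enumerate}
\item {\bf Selection:} Pick any $(x;\alpha)\in L$ with $\alpha\ge\tau$.
\item {\bf Inexact restoration step:} If $h(x)>0$, apply the acceptance rule to a point nearest to $x$ in $\{u\in X\mid h(u)\le\xi(\alpha)h(x)\}$. If it is accepted, end the iteration.
\item {\bf Poll step:} Apply the acceptance rule in turn to those points $x\pm\alpha e_j$, $j=1,\ldots,n$, that lie in $\bar X$.
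\item {\bf Step size update:} If no point was accepted, the iteration is unsuccessful and $(x;\alpha)$ is replaced by $(x;\alpha/2)$.
\end{enumerate}
\end{description}
\end{algorithm}

The restoration step is only needed in Section~\ref{sec:rest}. The other results of Section~\ref{sec:conv} also hold when it is skipped, in which case the algorithm uses nothing but function values. The experiments in~\cite{sc} use $h^2$ in place of $h$. Under simple decrease this makes no difference, once $h_{\tt max}$ and $\xi$ are also squared.

\section{Global approximation analysis}\label{sec:conv}

We first record what is known when the algorithm stops. We then turn unsuccessful polls into two inequalities that only involve function values, and use them to steer a target through the objective space.

\subsection{Termination}

\begin{proposition}\label{prop:stop}
Let Assumption~\ref{ass} hold.
\begin{enumerate}
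\item[(i)] Suppose that Algorithm~\ref{alg} stops with the list $L$. Then each $x\in L$ was the center of an unsuccessful iteration with a step size $\alpha\in[\tau,2\tau)$. For each trial point $u\in\bar X$ of that iteration there is $z\in L$ with $\bar F(z)\le\bar F(u)+\alpha^2\one$.
\item[(ii)] With sufficient decrease, the algorithm stops after at most
\[
\Bigl(|L_0|+(1+nG/\tau^2)^{m+1}\Bigr)\bigl(2+\log_2(1/\tau)\bigr)
\]
iterations. Each uses at most $2n+1$ evaluations and one restoration.
\end{enumerate}
\end{proposition}
\begin{proof}
A point only leaves the list in favor of one that is no worse in every component. Hence, if $z'$ belongs to the list at some moment, every later list contains a point $z$ with $\bar F(z)\le\bar F(z')$.

Every point enters the list with a step size of at least $\tau$, and this step size only changes at unsuccessful iterations centered at that point. For $x$ in the final list, the last such iteration had $\alpha\in[\tau,2\tau)$, and all its trial points were rejected. Together with the first observation, this proves (i).

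For (ii), the set $\bar F(X)$ lies in a cube of side $nG$, which is covered by at most $A=(1+nG/\tau^2)^{m+1}$ cubes of side $\tau^2$. Suppose that a trial point $u$ has its image in the same small cube as a previously accepted point. Then the current list contains $z$ with $\bar F(z)\le\bar F(u)+\tau^2\one$, so $u$ is rejected. Thus at most $A$ points are accepted and at most $A$ iterations are successful. Each of the at most $|L_0|+A$ points ever listed is the center of at most $1+\log_2(1/\tau)$ unsuccessful iterations.
\end{proof}

\subsection{Poll inequalities}

Fix $x\in X$, $x^*\in\Upsilon$, and $\alpha\in(0,1]$. Define the integers
\[
N_j^+=\bigl\lfloor (x_j^*-x_j)_+/\alpha\bigr\rfloor,\qquad N_j^-=\lfloor x_j/\alpha\rfloor,
\]
which satisfy $\sum_jN_j^\pm\le n/\alpha$. If $N_j^\pm\ge1$, then $x\pm\alpha e_j\in X$. For $g:X\to\R$, let
\[
D^\pm g=\sum_{j:\,N_j^\pm\ge1}N_j^\pm\bigl(g(x\pm\alpha e_j)-g(x)\bigr).
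\]
The weights do not depend on $g$, which is what will allow all components of $\bar F$ to be handled together. We will twice use the elementary inequality
\begin{equation}\label{eq:plus}
\|(v+v')_+\|\le\|v_++v'\|,
\end{equation}
valid for any two vectors because $(v+v')_+\le(v_++v')_+$.

\begin{proposition}\label{prop:poll}
Let Assumption~\ref{ass} hold. Let $w\in[0,nG]^{m+1}$ satisfy $w_i\le f_i(x)$ for $i\in I\cup\{m+1\}$, and set $E_0=2n^2G^2\alpha$. Then, for $i\in I$,
\[
w_iD^+f_i\le w_if_i(x^*)+E_0,\qquad w_iD^-f_i\le-w_if_i(x)+E_0,
\]
and, for $i\in\bar J$,
\[
w_iD^+f_i\le-\theta w_i\bigl(f_i(x)-f_i(x^*)\bigr)+E_0,\qquad
w_iD^-f_i\le\frac{w_i}\theta\bigl(f_i(0)-f_i(x)\bigr)+E_0 .
\]
\end{proposition}
\begin{proof}
Put $x^\pm=x\pm\alpha\sum_jN_j^\pm e_j\in X$. Then $0\le x^+-x\le x^*$ and $\|x^-\|_1\le n\alpha$. Moreover, $x^+$ is within $\ell_1$-distance $n\alpha$ of the componentwise maximum of $x$ and $x^*$. We may assume that $w_i>0$.

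\emph{Case $i\in J$.} Let $g$ have $\theta$-diminishing returns and be $G$-Lipschitz for $\|\cdot\|_1$. Go from $x$ to $x^+$ by $N_j^+$ steps $\alpha e_j$ for each $j$. Every step starts at a point $z\ge x$, so
\[
\theta\bigl(g(z)-g(z+\alpha e_j)\bigr)\le g(x)-g(x+\alpha e_j).
\]
Summing gives $\theta(g(x)-g(x^+))\le-D^+g$. Monotonicity and Lipschitz continuity give $g(x^+)\le g(x^*)+nG\alpha$.

Likewise, go from $x^-$ to $x$. A step $\alpha e_j$ now starts at a point $z\le x-\alpha e_j$, so it decreases $g$ by at least $\theta(g(x-\alpha e_j)-g(x))$. Summing gives $\theta D^-g\le g(x^-)-g(x)\le g(0)-g(x)$. Therefore
\begin{equation}\label{eq:dr}
D^+g\le-\theta\bigl(g(x)-g(x^*)\bigr)+nG\alpha,\qquad D^-g\le\frac1\theta\bigl(g(0)-g(x)\bigr).
\end{equation}
Take $g=f_i$ and multiply by $w_i\le nG$.

\emph{A common estimate for $i\in I\cup\{m+1\}$.} Here $f_i(x)\ge w_i>0$. In both cases we will find a function $g$ such that, for all $u=x\pm\alpha e_j\in X$,
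\begin{equation}\label{eq:sq}
f_i(u)^2\le f_i(x)^2+2f_i(x)\bigl(g(u)-g(x)\bigr)+G^2\alpha^2 .
\end{equation}
Since $2f_i(x)f_i(u)\le f_i(x)^2+f_i(u)^2$, this implies
\[
f_i(u)-f_i(x)\le g(u)-g(x)+\frac{G^2\alpha^2}{2f_i(x)},
\]
and consequently
\begin{equation}\label{eq:lin}
w_iD^\pm f_i\le w_iD^\pm g+\tfrac12nG^2\alpha .
\end{equation}

\emph{Case $i=m+1$.} Take $g=\lambda^\top C$, where $\lambda=C(x)_+/h(x)$ is a nonnegative unit vector. Inequality~(\ref{eq:plus}) gives $h(u)\le\|C(x)_++C(u)-C(x)\|$, and squaring yields~(\ref{eq:sq}). The function $g$ has $\theta$-diminishing returns, is $G$-Lipschitz, and satisfies
\[
g(x)=h(x),\qquad g(x^*)\le0=h(x^*),\qquad g(0)\le h(0).
\]
The claim follows from~(\ref{eq:dr}) and~(\ref{eq:lin}).

\emph{Case $i\in I$.} Take $g(z)=z^\top\nabla(f_i^2)(x)/(2f_i(x))$. Then~(\ref{eq:sq}) is the usual quadratic upper bound for $f_i^2$. For $z\ge0$, $g(z)$ is the directional derivative of $f_i$ at $x$ along $z$. Homogeneity gives $g(x)=f_i(x)$, and subadditivity gives $g(z)\le f_i(z)$. Hence
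\[
D^+g=g(x^+-x)\le f_i(x^*),\qquad D^-g=g(x^-)-g(x)\le nG\alpha-f_i(x),
\]
and the claim follows from~(\ref{eq:lin}).
\end{proof}

For the final list $L$ and a target $y\in\R^{m+1}$, define
\[
W(y)=\min_{x\in L}\ \bigl\|(\bar F(x)-y)_+\bigr\|^2,\qquad E=10(m+1)n^2G^2\tau .
\]
The function $W$ is continuous. It is small exactly when some point of the list nearly meets the target in all components.

\begin{proposition}\label{prop:key}
Let Assumption~\ref{ass} hold and suppose that Algorithm~\ref{alg} stops with the list $L$. Let $x^*\in\Upsilon$, and let $y$ satisfy $y_i\ge0$ for $i\in I$ and $y_i\ge f_i(x^*)$ for $i\in\bar J$. Let $x\in L$ attain $W(y)$ and put $w=(\bar F(x)-y)_+$. Then
\begin{equation}\label{eq:F}
\sum_{i\in I}w_if_i(x^*)-\theta\sum_{i\in\bar J}w_i\bigl(f_i(x)-f_i(x^*)\bigr)\ge-E .
\end{equation}
If, in addition, $h_{\tt max}\ge h(0)$ or $\|w\|\le h_{\tt max}-y_{m+1}$, then
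\begin{equation}\label{eq:B}
-\sum_{i\in I}w_if_i(x)+\frac1\theta\sum_{i\in\bar J}w_i\bigl(f_i(0)-f_i(x)\bigr)\ge-E .
\end{equation}
\end{proposition}
\begin{proof}
We have $w_i\le f_i(x)=f_i(x)-f_i(0)$ for $i\in I$, and $w_i\le|f_i(x)-f_i(x^*)|$ for $i\in\bar J$. Since $h(x^*)=0$, the vector $w$ satisfies the hypotheses of Proposition~\ref{prop:poll}.

Let $\alpha<2\tau\le1$ be the step size given for $x$ by Proposition~\ref{prop:stop}(i). Every poll point $u=x\pm\alpha e_j$ in $\bar X$ satisfies
\begin{equation}\label{eq:stable}
\|w\|^2=W(y)\le\bigl\|(\bar F(u)+\alpha^2\one-y)_+\bigr\|^2 .
\end{equation}
This covers all points $x+\alpha e_j\in X$, because $h$ is nonincreasing. Under the additional hypothesis, (\ref{eq:stable}) also holds for all $u=x-\alpha e_j\in X$. Indeed, if $u\notin\bar X$, then $h_{\tt max}<h(0)$, and so $h(u)-y_{m+1}>h_{\tt max}-y_{m+1}\ge\|w\|$.

Let $u$ satisfy~(\ref{eq:stable}) and put $v=\bar F(u)-\bar F(x)$. Each entry of $v+\alpha^2\one$ has absolute value at most $2G\alpha$. By~(\ref{eq:plus}), $\|w\|^2\le\|w+v+\alpha^2\one\|^2$, whence
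\[
w^\top v\ge-(m+1)nG\alpha^2-2(m+1)G^2\alpha^2\ge-3(m+1)nG^2\alpha^2 .
\]
Summing with the weights $N_j^+$, respectively $N_j^-$, we obtain
\[
\sum_{i=1}^{m+1}w_iD^\pm f_i\ge-3(m+1)n^2G^2\alpha .
\]
Proposition~\ref{prop:poll} now gives~(\ref{eq:F}), respectively~(\ref{eq:B}), since $5(m+1)n^2G^2\alpha\le E$.
\end{proof}

\subsection{Approximation of the whole Pareto front}

Inequality~(\ref{eq:F}) is always available, while the threshold limits the use of~(\ref{eq:B}). The proof of the main theorem combines the two to locate the list just below the threshold. It then uses~(\ref{eq:F}) alone to descend towards feasibility. These two stages produce the two terms of~(\ref{eq:R}).

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold and suppose that Algorithm~\ref{alg} stops with the list $L$. Let $0<\delta\le\eta\le1$ and set
\[
R=R_\theta(\eta,\delta),\qquad \epsilon=nG\sqrt{10(m+1)(1/\theta+2R)\,\tau}.
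\]
Assume that $h_{\tt max}\ge h(0)$ or $h_{\tt max}>\eta h(0)+\epsilon$. Then, for every $x^*\in\Upsilon$, there is $x\in L$ such that
\begin{equation}\label{eq:main}
\begin{aligned}
f_i(x)&\le R\,f_i(x^*)+\epsilon, && i\in I,\\
f_i(x)&\le f_i(x^*)+\delta\bigl(f_i(0)-f_i(x^*)\bigr)+\epsilon, && i\in J,\\
h(x)&\le\delta\,h(0)+\epsilon .
\end{aligned}
\end{equation}
\end{theorem}
\begin{proof}
Let $s=(1-\eta)/(\theta^2\eta)$, so that $0\le s\le R$. For $t\in[s,R]$, define the target $y(t)$ by
\[
y_i(t)=\begin{cases}t\,f_i(x^*),& i\in I,\\
f_i(x^*)+\eta e^{-\theta(t-s)}\bigl(f_i(0)-f_i(x^*)\bigr),& i\in\bar J.\end{cases}
\]
Since $f_i(0)\ge f_i(x^*)$ for $i\in\bar J$, Proposition~\ref{prop:key} applies to $y(t)$ and to any larger target. Since $\eta e^{-\theta(R-s)}=\delta$, it suffices to prove that $W(y(R))\le\epsilon^2=(1/\theta+2R)E$.

\emph{First stage: $W(y(s))\le(1+s)E$.} For $\sigma\ge0$, let $y^\sigma=y(s)+\sigma(1,\ldots,1,0)^\top$. The last component of $y^\sigma$ is $\eta h(0)$. Put $\mu=+\infty$ if $h_{\tt max}\ge h(0)$, and $\mu=h_{\tt max}-\eta h(0)$ otherwise. By hypothesis, $\mu>\epsilon$. We claim that
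\begin{equation}\label{eq:gap}
W(y^\sigma)\le\mu^2\quad\Longrightarrow\quad W(y^\sigma)\le(1+s)E .
\end{equation}
If $W(y^\sigma)\le\mu^2$, both~(\ref{eq:F}) and~(\ref{eq:B}) hold for the target $y^\sigma$. Add $s$ times the first to the second. Using $s\theta+1/\theta=1/(\theta\eta)$, we get
\[
-(1+s)E\le\sum_{i\in I}w_i\bigl(y_i(s)-f_i(x)\bigr)+\frac1{\theta\eta}\sum_{i\in\bar J}w_i\bigl(y_i(s)-f_i(x)\bigr).
\]
Whenever $w_i>0$, we have $y_i(s)-f_i(x)\le y_i^\sigma-f_i(x)=-w_i$. As $\theta\eta\le1$, the right-hand side is at most $-\|w\|^2$, which proves~(\ref{eq:gap}).

For large $\sigma$, we have $w_1=\cdots=w_m=0$, and~(\ref{eq:F}) reads $\theta w_{m+1}h(x)\le E$. Since $w_{m+1}\le h(x)$, it follows that $W(y^\sigma)\le E/\theta\le\epsilon^2$. By~(\ref{eq:gap}) and $(1+s)E\le\epsilon^2$, the continuous function $\sigma\mapsto W(y^\sigma)$ takes no value in the nonempty interval $(\epsilon^2,\mu^2)$. It is therefore at most $\epsilon^2$ for all $\sigma\ge0$. Applying~(\ref{eq:gap}) with $\sigma=0$ completes the first stage.

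\emph{Second stage.} The function $t\mapsto W(y(t))$ is the minimum of finitely many continuously differentiable functions. It is thus Lipschitz continuous, and its right derivative at $t<R$ equals $-2w^\top y'(t)$, where $w=(\bar F(x)-y(t))_+$ for some minimizer $x\in L$. Since $y_i(t)<f_i(x)$ whenever $w_i>0$, inequality~(\ref{eq:F}) gives
\begin{align*}
w^\top y'(t)&=\sum_{i\in I}w_if_i(x^*)-\theta\sum_{i\in\bar J}w_i\bigl(y_i(t)-f_i(x^*)\bigr)\\
&\ge\sum_{i\in I}w_if_i(x^*)-\theta\sum_{i\in\bar J}w_i\bigl(f_i(x)-f_i(x^*)\bigr)\ \ge\ -E .
\end{align*}
Integrating, we conclude that $W(y(R))\le(1+s)E+2(R-s)E\le\epsilon^2$.
\end{proof}

Taking $\eta$ close to $H$ gives the factor announced in the introduction.

\begin{corollary}\label{cor:poly}
Let Assumption~\ref{ass} hold, and let $\delta\in(0,H]$ and $\epsilon\in(0,1]$. There is $\tau_0>0$, depending only on $m$, $\theta$, $H$, and $\delta$, with the following property. If
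\begin{equation}\label{eq:tau}
\tau\le\tau_0\,\frac{\epsilon^2\min\{1,h_{\tt max}\}^2}{(nG)^4}
\end{equation}
and Algorithm~\ref{alg} stops with the list $L$, then for every $x^*\in\Upsilon$ some $x\in L$ satisfies~(\ref{eq:main}) with this $\epsilon$ and with $R=R_\theta(H,\delta)$.

With sufficient decrease and equality in~(\ref{eq:tau}), the algorithm stops after a number of evaluations that is polynomial in $n$, $G$, $1/\epsilon$, $1/h_{\tt max}$, and $|L_0|$, for fixed $m$, $\theta$, $H$, and $\delta$.
\end{corollary}
\begin{proof}
If $H=1$, apply Theorem~\ref{thm:main} with $\eta=1$. Otherwise, let $\beta=\theta^2H\epsilon/(4nG)\le1/4$, $\eta=(1-\beta)H$, and $\delta'=(1-\beta)\delta$. Then $h_{\tt max}-\eta h(0)=\beta h_{\tt max}$ and
\[
R_\theta(\eta,\delta')-R_\theta(H,\delta)=\frac{\beta}{(1-\beta)\theta^2H}\le\frac{\epsilon}{2nG}\le1.
\]
For small enough $\tau_0$, condition~(\ref{eq:tau}) makes the additive error of Theorem~\ref{thm:main} for the pair $(\eta,\delta')$ smaller than $\min\{\epsilon/2,\beta h_{\tt max}\}$. That theorem therefore applies. Since $f_i(x^*)\le nG$ for $i\in I$, replacing $R_\theta(\eta,\delta')$ by $R_\theta(H,\delta)$ adds at most $\epsilon/2$ to the error. The bound on the evaluations follows from Proposition~\ref{prop:stop}(ii).
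\end{proof}

The result also applies to the original DMS on a box, where $h\equiv0$. With $\eta=1$ and $\delta=e^{-\theta}$ we have $R=1$. Thus, up to $\epsilon$, every $x^*\in X$ is matched by a listed point that is no more costly and achieves a fraction $1-e^{-\theta}$ of each reduction $f_i(0)-f_i(x^*)$, $i\in J$.

\subsection{Restoring feasibility}\label{sec:rest}

The points provided by Theorem~\ref{thm:main} may have a violation of about $\delta h(0)$. Under an error bound, the restoration step removes it at a controlled cost.

\begin{theorem}\label{thm:rest}
Let Assumption~\ref{ass} hold with $J=\emptyset$, and let $\Lambda$ be a Euclidean Lipschitz constant for $f_1,\ldots,f_m$ on $X$. Assume that $\xi\le1/4$ and that $\dist(x,\Upsilon)\le\kappa h(x)$ on $\bar X$. Let $K\ge1/H$ satisfy $2\Lambda\kappa h(0)\le K\min_\Upsilon f_i$ for all $i\le m$. Let $\epsilon\in(0,1]$, let $\tau$ satisfy~(\ref{eq:tau}) for $\delta=1/K$, and suppose that Algorithm~\ref{alg} stops with the list $L$. Then, for every $x^*\in\Upsilon$, there is $\hat x\in L$ with $h(\hat x)\le16\tau^2$ and
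\[
f_i(\hat x)\le\bigl(1+R_\theta(H,1/K)\bigr)f_i(x^*)+(1+2\Lambda\kappa)\epsilon+4\tau^2\log_2(nG/\tau^2),\qquad i\le m.
\]
\end{theorem}
\begin{proof}
Let $x^0\in L$ be given by Corollary~\ref{cor:poly}. Suppose that $x^l\in L$ and $h(x^l)>16\tau^2$. Let $u$ be the restoration point of the iteration that Proposition~\ref{prop:stop}(i) associates with $x^l$. The set onto which $x^l$ was projected contains $\Upsilon$, so $\|u-x^l\|\le\kappa h(x^l)$. By that proposition, there is $x^{l+1}\in L$ with
\[
h(x^{l+1})\le\tfrac14h(x^l)+4\tau^2\le\tfrac12h(x^l),\qquad f_i(x^{l+1})\le f_i(x^l)+\Lambda\kappa h(x^l)+4\tau^2 .
\]
Since $h(x^0)\le nG$, this construction reaches a point $\hat x$ with $h(\hat x)\le16\tau^2$ in at most $\log_2(nG/\tau^2)$ steps. It remains to add the inequalities for $f_i$ and to note that
\[
\Lambda\kappa\sum_lh(x^l)\le2\Lambda\kappa\bigl(h(0)/K+\epsilon\bigr)\le f_i(x^*)+2\Lambda\kappa\epsilon .\qedhere
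\]
\end{proof}

For $\theta=1$, the factor in Theorem~\ref{thm:rest} is $1/H+\ln(HK)$. It decreases from $K$, at $H=1/K$, to $1+\ln K$, at $H=1$.

\section{Optimality of the approximation factor}\label{sec:lower}

We now show that the factor $R_\theta(H,\delta)$ is forced by the threshold itself. The following model gives the competing algorithms considerably more information than Algorithm~\ref{alg} uses.

\begin{definition}\label{def:model}
An algorithm with relative threshold $H\in(0,1]$ is a possibly randomized procedure that is given $n$, $F$, $\theta$, $G$, $h(0)$, and the feasible point $\one$, and that outputs a finite subset of $X$. With $h_{\tt max}=Hh(0)$, it has access to $C$ only through the following requests.
\begin{enumerate}
\item[(a)] Evaluation at $x\in X$. If $h(x)>h_{\tt max}$, only this fact is reported. Otherwise the answer is $C(x)$, with all derivatives of $C$ that exist at $x$.
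\item[(b)] Restoration of $x\in X$ to a level $t\in[0,h_{\tt max}]$. The answer is a point of $\{u\in X\mid h(u)\le t\}$ nearest to $x$ in the Euclidean norm.
\item[(c)] An arbitrary yes or no question about $C$.
\end{enumerate}
Its effort is the number of evaluations and restorations plus the number of output points.
\end{definition}

Algorithm~\ref{alg}, started at $\one$, is of this type and asks no questions of type (c). These questions account for a limited use of points above the threshold, as in the first phase of a two-phase method or the early iterations of a progressive barrier.

\begin{theorem}\label{thm:lower}
Let $m\ge1$, $\theta\in(0,1]$, $0<\delta\le H\le1$, and $0\le R'<R_\theta(H,\delta)$. There are $\nu>0$ and $n_0$ such that the following holds for $n\ge n_0$. Consider any algorithm with relative threshold $H$ whose effort is at most $e^{\nu n}$ and which asks at most $\nu n$ questions of type (c). There is an instance of Problem~(\ref{MOO}) satisfying Assumption~\ref{ass}, with $G=1$, $p=1$, $h(0)\ge1/2$, and all objectives equal to a linear cost $f$, on which, with probability at least $1-e^{-\nu n}$, no output point satisfies both
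\[
h(x)\le\delta h(0)+\nu\qquad\text{and}\qquad f(x)\le R'\min_\Upsilon f+\nu .
\]
\end{theorem}

On the same instances, Corollary~\ref{cor:poly} with $\epsilon=\nu$ provides such a point for the factor $R_\theta(H,\delta)$ with a number of evaluations polynomial in $n$. The proof of Theorem~\ref{thm:lower} occupies the rest of this section.

\subsection{The hard instances}

The instances contain a small set $S$ of variables that would satisfy the constraint cheaply. At typical points below the threshold, those variables behave exactly like the others.

Let $\zeta\in(0,1/2]$ and define
\[
H_\zeta=\zeta+(1-\zeta)H,\qquad \eta=\min\{1,e^{\theta\zeta}H_\zeta\},\qquad s=\frac{1-\eta}{\theta^2\eta},\qquad \delta_\zeta=e^\zeta(\delta+2\zeta).
\]
Consider the continuous decreasing functions
\[
\psi(a)=\begin{cases}1-\theta^2\eta a,&0\le a\le s,\\ \eta e^{-\theta(a-s)},&a\ge s,\end{cases}
\qquad
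\chi(b)=\begin{cases}e^{-\theta b},&0\le b\le\zeta,\\ e^{-\theta\zeta}(1+\zeta-b),&\zeta\le b\le1+\zeta.\end{cases}
\]
The inverse $\psi^{-1}(v)$ equals $R_\theta(\eta,v)$ for $0<v\le\eta$ and $(1-v)/(\theta^2\eta)$ for $\eta\le v\le1$. It is jointly continuous in $(\eta,v)$. As $\zeta\downarrow0$, we have $\eta\to H$ and $\delta_\zeta\to\delta$. Also $\delta<1$, because $R_\theta(H,\delta)>0$. We can therefore fix $\zeta$ so small that
\begin{equation}\label{eq:zeta}
\delta_\zeta<1\qquad\text{and}\qquad\psi^{-1}(\delta_\zeta)>(1+\zeta)R'+\zeta .
\end{equation}
Set $T=\psi^{-1}(\zeta/2)+2$ and $k=\lfloor\zeta^2n/(16T^2)\rfloor$. Choose $n_0$ so that, for $n\ge n_0$, we have $k\ge\zeta^2n/(32T^2)$ and $k\ge2\sqrt n$.

For $S\subseteq\{1,\ldots,n\}$ with $|S|=k$, let
\[
f(x)=\frac{1+\zeta}k\sum_{j=1}^nx_j,\qquad b(x)=\frac{1+\zeta}k\sum_{j\in S}x_j,\qquad a(x)=f(x)-b(x).
\]
The cost is $f$. The constraint $c_S$, and a reference constraint $c_0$ that does not depend on $S$, are defined by
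\begin{align*}
P_S(x)&=\psi(a(x))\,\chi(b(x)), & c_S&=\max\{P_S,\zeta/2\}-\zeta,\\
P_0(x)&=\psi(f(x)), & c_0&=\max\{P_0,\zeta/2\}-\zeta .
\end{align*}
Let $h_S$ and $h_0$ be the corresponding violations. Both equal $1-\zeta$ at the origin, so $\zeta+h_{\tt max}=H_\zeta$. For $t\ge0$, we have $h_S(x)\le t$ if and only if $P_S(x)\le\zeta+t$, and likewise for $h_0$ and $P_0$. Since $b(x)\le2$,
\begin{equation}\label{eq:flat}
c_S(x)=c_0(x)=-\zeta/2\qquad\text{whenever }f(x)\ge T .
\end{equation}
In particular $\one$ is feasible, because $f(\one)\ge n/k>T$.

\begin{proposition}\label{prop:valid}
For $n\ge n_0$, the cost $f$ and the constraint $c_S$ satisfy Assumption~\ref{ass} with $G=1$, and $\min_\Upsilon f\le1+\zeta$.
\end{proposition}
\begin{proof}
At the indicator vector of $S$ we have $f=b=1+\zeta$ and $P_S=0$, so this point is feasible. The functions $\psi$ and $\chi$ take values in $[0,1]$ and are $1$-Lipschitz. Hence $f$ and $c_S$ have $\ell_1$-Lipschitz constant at most $2/k\le1$. The Lipschitz constant of $\nabla(f^2)$ is at most $8n/k^2\le2$.

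It remains to check Definition~\ref{def:dr}. Clearly $c_S$ is nonincreasing. All derivatives below are right derivatives. The function $|\psi'|$ equals $\theta^2\eta$ on $[0,s)$ and decreases from $\theta\eta$ on $[s,\infty)$. The function $|\chi'|$ decreases to $\theta e^{-\theta\zeta}$ on $[0,\zeta)$ and equals $e^{-\theta\zeta}$ afterwards. Thus
\[
|\psi'(a)|\ge\theta|\psi'(\tilde a)|\quad(a\le\tilde a),\qquad|\chi'(b)|\ge\theta|\chi'(\tilde b)|\quad(b\le\tilde b<1+\zeta).
\]
Up to the factor $(1+\zeta)/k$, the derivative $-\partial_jP_S$ is $|\psi'(a)|\chi(b)$ for $j\notin S$ and $\psi(a)|\chi'(b)|$ for $j\in S$. It follows that $-\partial_jP_S(x)\ge-\theta\,\partial_jP_S(z)\ge0$ whenever $x\le z$ and $z_j<1$.

The derivative $\partial_jc_S$ equals $\partial_jP_S$ where $P_S>\zeta/2$ and is zero elsewhere. As $P_S(z)>\zeta/2$ implies $P_S(x)>\zeta/2$, the same inequality holds for $c_S$. Integrating it along the direction $e_j$ gives the required property.
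\end{proof}

\subsection{Indistinguishability}

We say that $x\in X$ is \emph{revealing} for $S$ if $f(x)\le T$ and $b(x)\ge\zeta/2$.

\begin{proposition}\label{prop:blind}
Let $x\in X$ not be revealing for $S$. Then an evaluation at $x$, or a restoration of $x$ to any level $t\in[0,h_{\tt max}]$, receives the same answer for $c_S$ as for $c_0$. Moreover, if $h_S(x)\le\delta h_S(0)+\zeta$, then $f(x)>(1+\zeta)R'+\zeta$.
\end{proposition}
\begin{proof}
Suppose first that $f(x)>T$. By~(\ref{eq:flat}), the two constraints are equal and negative near $x$, so the answers agree. The last claim follows from $T>\psi^{-1}(\delta_\zeta)$ and~(\ref{eq:zeta}). From now on, suppose that $f(x)\le T$, so that $b(x)<\zeta/2$.

Every $z\in X$ with $b(z)<\zeta$ satisfies
\begin{equation}\label{eq:alt}
P_S=P_0\ \text{ near $z$ in $X$}\qquad\text{or}\qquad\min\{P_S(z),P_0(z)\}>H_\zeta .
\end{equation}
Indeed, $\psi(a)\chi(b)=\psi(a+b)$ when $a\ge s$ and $b\le\zeta$. This gives the first alternative if $s=0$ or $a(z)>s$. Otherwise $\eta=e^{\theta\zeta}H_\zeta$ and $a(z)\le s$, and then
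\[
P_S(z)>\eta e^{-\theta\zeta}=H_\zeta,\qquad P_0(z)>\psi(s+\zeta)=H_\zeta .
\]
Applied to $z=x$, (\ref{eq:alt}) shows that the evaluations agree. It also shows that, for $t\in[0,h_{\tt max}]$, the sets $\{h_S\le t\}$ and $\{h_0\le t\}$ coincide within $\{b<\zeta\}$.

The set $\{h_0\le t\}=\{z\in X\mid f(z)\ge\psi^{-1}(\zeta+t)\}$ is closed and convex, so it has a unique point nearest to $x$. It contains $x+(Tk/n)(\one-x)$, a point of $X$ whose cost is at least $(Tk/n)f(\one)\ge T$. Its distance to $x$ is thus at most $r=Tk/\sqrt n$. Every $z\in X$ with $\|z-x\|\le r$ satisfies
\[
b(z)\le b(x)+\frac{2r}{\sqrt k}<\frac\zeta2+2T\sqrt{\frac kn}\le\zeta .
\]
The two sublevel sets therefore coincide in the closed ball of radius $r$ around $x$, and both meet it. Hence they have the same unique point nearest to $x$.

Finally, if $h_S(x)\le\delta h_S(0)+\zeta$, then
\[
\delta+2\zeta\ge P_S(x)=\psi(a(x))e^{-\theta b(x)}\ge\psi(f(x))e^{-\zeta}.
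\]
Thus $f(x)\ge\psi^{-1}(\delta_\zeta)$, and~(\ref{eq:zeta}) completes the proof.
\end{proof}

We use Hoeffding's inequality for sampling without replacement~\cite[Theorems 1 and 4]{hoeffding}: if $x\in[0,1]^n$, $S$ is a uniformly random $k$-subset of $\{1,\ldots,n\}$, and $t>0$, then
\[
\mathbb P\Bigl(\frac1k\sum_{j\in S}x_j\ge\frac1n\sum_{j=1}^nx_j+t\Bigr)\le e^{-2kt^2}.
\]

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\nu=\zeta^4/(3072\,T^2)$, so that $\nu\le\zeta$ and $3\nu n\le k\zeta^2/32$. Draw $S$ uniformly among the $k$-subsets. Fix $x\in X$ with $f(x)\le T$. The mean of its entries is at most $Tk/n\le\zeta/8$. If $x$ is revealing, the mean of its entries in $S$ is at least $\zeta/4$. Hence any fixed point of $X$ is revealing with probability at most $e^{-k\zeta^2/32}\le e^{-3\nu n}$.

Fix the random choices of the algorithm, and note that its input does not depend on $S$. For each string of $\lfloor\nu n\rfloor$ yes or no answers, simulate the algorithm, taking the answers of type (c) from the string and all other answers from $c_0$. Interrupt a simulation if it would exceed one of the two budgets. Let $Z$ be the set of all points submitted or output in these simulations. This set does not depend on $S$, and $|Z|\le2^{\nu n}e^{\nu n}\le e^{2\nu n}$. With probability at least $1-e^{-\nu n}$, no point of $Z$ is revealing.

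In that event, Proposition~\ref{prop:blind} and induction on the requests show that the true run on $c_S$ coincides with the simulation for a string that begins with the true answers of type (c). Its output is then contained in $Z$. By Propositions~\ref{prop:blind} and~\ref{prop:valid}, every output point with $h_S(x)\le\delta h_S(0)+\nu$ satisfies
\[
f(x)>(1+\zeta)R'+\zeta\ge R'\min_\Upsilon f+\nu .
\]
The probability bound remains valid when the random choices of the algorithm are averaged over. Hence there is a single $S$ for which it holds with respect to those choices alone.
\end{proof}

\section{Conclusions}\label{sec:concl}

For the problems described by Assumption~\ref{ass}, we have shown that DMS-FILTER-IR with coordinate directions approximates the whole global Pareto front within the factor $R_\theta(H,\delta)$, at relative violation $\delta\le H$ and up to vanishing additive errors. No method with the same threshold can guarantee a smaller factor with subexponential effort. On this class, the worst-case disadvantage of the extreme barrier cannot be removed by better directions, surrogate models, derivatives, or projections.

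The formula also gives guidance on the threshold. For $\theta=1$, any $H\ge1/(1+\ln(1/\delta))$ yields at most twice the best factor $\ln(1/\delta)$, whereas smaller thresholds incur a term of order $1/H$. The implementation in~\cite{sc} starts from points on the diagonal of the box and takes their largest violation as $h_{\tt max}$. When the lower corner is among the listed points, this gives $H=1$, the best choice.

The results have limitations. They require monotonicity and a run that continues until all step sizes are small. The degree of the polynomial bound on the evaluations grows with the number of objectives, and no attempt was made to optimize it. Optimality is proved for outputs with a tolerance $\delta>0$. Since $R_\theta(H,\delta)\to\infty$ as $\delta\downarrow0$, Theorem~\ref{thm:lower} shows that a constant factor for exactly feasible outputs requires a further assumption, such as an error bound. We do not claim that the factor of Theorem~\ref{thm:rest} is optimal under that assumption.

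\end{document}
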